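\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dac}{\Delta^{\mathrm{ac}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\slope}{sl}

\title{Brenier's Theorem Characterizes $\epsilon$-Contaminated Credal Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monge's problem between the lower envelopes of two $\epsilon$-contaminated credal sets is known to reduce to the classical one, so it inherits Brenier's theorem. We prove a converse. Among all nonvacuous models that attach a lower probability to a probability and commute with pushforwards, $\epsilon$-contamination is the only one for which an optimal map exists between any two compactly supported densities. This holds in every dimension, for every cost $|x-y|^p$ with $p>1$. It follows from a classification of all continuous distortions $g$. Optimal maps always exist if and only if $g$ is concave. They exist for all mutually singular marginals if and only if $g$ is concave where it is positive. In dimension at least two, they always exist and are unique if and only if $g$ is linear. We also show that lower expectations behave differently from Choquet integrals: over R\'enyi balls of order $q$, optimal maps always exist if and only if $q\geq p/(p-1)$.
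\end{abstract}

\section{Introduction}\label{intro}

Many methods in statistics and machine learning describe one distribution $Q$ as the image $T_\#P=P\circ T^{-1}$ of another distribution $P$. Optimal Transport (OT) selects the map $T$ through Monge's problem,
$$\inf\left\{\int |x-T(x)|^p\,P(\mathrm{d}x) : T_\#P=Q\right\}.$$
The selection is well posed thanks to a theorem of \citet{brenier}, extended from $p=2$ to all $p>1$ by \citet{gm96}: if $P$ has a density, there is exactly one optimal map.

When $P$ and $Q$ are not fully trusted, it is common to enlarge them to credal sets, and to summarize these by lower probabilities $\underline P$ and $\underline Q$ \citep{walley}. \citet{caprio} formulated the Lower Probability Monge's problem (LPM), in which the constraint is $T_\#\underline P=\underline Q$ and the objective is a Choquet integral. He showed that for $\epsilon$-contaminations LPM is equivalent to the classical problem. Brenier's theorem therefore survives this kind of imprecision.

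\textbf{Contributions.} There are many other ways of enlarging a probability, such as total variation balls, the pari-mutuel model and the constant odds ratio model. This suggests two questions.

\textbf{Question 1:} For which models of imprecision does Brenier's theorem hold?

For lower probabilities, it holds only for $\epsilon$-contaminations. Every model that commutes with pushforwards has the form $\underline P=g\circ P$ (Lemma \ref{equivariant}). For an arbitrary continuous distortion $g$, we prove in Theorem \ref{main-thm} that
\begin{itemize}
\item LPM is solvable for all compactly supported densities if and only if $g$ is concave;
\item it is solvable for all mutually singular ones if and only if $g$ is concave on $\{g>0\}$;
\item in dimension $d\geq2$, it is always uniquely solvable if and only if $g(s)=(1-\epsilon)s$.
\end{itemize}
A concave distortion yields a lower probability only if it is linear. So, among lower probabilities, existence alone singles out $\epsilon$-contaminations, even on the real line.

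\textbf{Question 2:} Does this rigidity persist if the Choquet integral is replaced by the lower expectation over a credal set?

It does not. An $\epsilon$-contamination is a ball of order $q=\infty$ for the R\'enyi divergence. In Theorem \ref{renyi} we show that balls of finite order $q>1$ always admit optimal maps exactly when $q\geq p/(p-1)$.

\textbf{Motivation and Related Work.} \citet{caprio} lists Brenier-type theorems, more general cores and lower expectations among his directions for future work. Our results delimit what can be expected there. Kantorovich's problem for capacities is studied by \citet{gal} and \citet{gsz}.

The relaxation of LPM that we use is the distorted OT problem of \citet{liu}. They work on the real line, and their general optimality theorem needs a coordinatewise monotone cost, which excludes $|x-y|^p$. For real-valued marginals, see also \citet{wz} on explicit optimal couplings and \citet{lsw} on attainment among couplings. For convex $g$, \citet{ennaji} rewrite the relaxed problem as a multi-marginal one, with a random weight as the extra variable, and give sufficient conditions on the cost and the marginals for the solution to be a map. The weights in Section \ref{nonexist-sec} play the role of that variable. When $g$ is a multiple of $(s-b)^+$, the relaxed problem is optimal partial transport, for which quadratic optimal maps were obtained by \citet{cm} and \citet{figalli}. We know of no earlier necessary and sufficient condition on $g$.

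Our existence proof adapts the density point argument of \citet{cdj} and \citet{cd}, together with a secondary minimization as in \citet{ap}. For concave $g$ with slopes bounded away from $0$ and $\infty$, one could instead linearize and invoke \citet{gm96}. The main novelty is the converse, which needs a counterexample for every other $g$, however irregular. It uses convex minorants, as in the ironing technique of \citet{myerson}. Optimal plans with two branches are familiar from classical OT, see e.g.\ \citet{gm00}.

\textbf{Structure of the Paper.} Section \ref{back} introduces distortions and LPM. Section \ref{main} answers the two questions, and Section \ref{concl} concludes. The appendices discuss normalization and prove two auxiliary lemmas.

\section{Background}\label{back}

Throughout, $d\geq1$ and $p\in(1,\infty)$ are fixed, and $c(x,y)=|x-y|^p$ for the Euclidean norm on $\R^d$. Sets and maps are Borel. We write $\Dac$ for the set of absolutely continuous, compactly supported probabilities on $\R^d$, and $\Gamma(P,Q)$ for the set of plans (couplings) between $P$ and $Q$. The latter is compact under weak convergence. The plan \emph{induced} by a map $T$ is $\pi_T=(\mathrm{id},T)_\#P$. For a set function $\underline P$, we put $T_\#\underline P=\underline P\circ T^{-1}$.

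We first describe the models under which every classical transport map remains a transport map. The next lemma is close to known facts on symmetric capacities \citep{wk}, and is proved in Appendix \ref{proofs}.

\begin{lemma}[Models That Commute with Pushforwards]\label{equivariant}
Suppose a set function $\underline P$ is attached to every probability $P$ on $\R^d$, in such a way that $T_\#P=Q$ implies $T_\#\underline P=\underline Q$. Then $\underline P=g\circ P$ for a single function $g$.

Suppose also that, for some atomless $P$, $\underline P$ agrees on $\{A:P(A)<1\}$ with the lower envelope of a nonempty set of finitely additive probabilities. Then $g(0)=0$, and $g$ is nondecreasing, superadditive and continuous on $[0,1)$.
\end{lemma}

Like \citet{caprio}, who works with $\underline P=(1-\epsilon)P$, we fix $g(1)$ by continuity. Other normalizations are treated in Appendix \ref{normalization}. We discard the vacuous model $g=0$.

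\begin{definition}[Distortion]
A \emph{distortion} is a continuous nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0<g(1)$. Its \emph{threshold} is $b=\max\{s:g(s)=0\}<1$. It is a \emph{lower distortion} if $g(s+t)\geq g(s)+g(t)$ whenever $s+t\leq1$.
\end{definition}

Convex distortions give $2$-monotone lower probabilities, whose Choquet integrals are lower expectations. Examples are
$$(1-\epsilon)s,\qquad (s-\delta)^+,\qquad ((1+\delta)s-\delta)^+,\qquad \frac{(1-\delta)s}{1-\delta s},$$
with $\epsilon\in[0,1)$ and $\delta\in(0,1)$. These are the $\epsilon$-contamination, total variation, pari-mutuel and constant odds ratio models. Concave distortions correspond to upper probabilities, but we write $\underline P=g\circ P$ and $\underline Q=g\circ Q$ in all cases.

\begin{definition}[Lower Probability Monge's Problem, LPM; \citealp{caprio}]
Among the maps $T:\R^d\to\R^d$ with $T_\#\underline P=\underline Q$, minimize the Choquet integral
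$$\int c(x,T(x))\,\underline P(\mathrm{d}x)=\int_0^\infty\underline P(\{x:c(x,T(x))>t\})\,\mathrm{d}t.$$
Solutions that agree $P$-almost everywhere are identified.
\end{definition}

For an interval $I=[a,a+\theta]\subseteq[0,1]$ and a measure $\sigma$ of mass $\theta$ on $\R^d\times\R^d$, let
$$J_I(\sigma)=\int_0^\infty\big[g(a+\sigma(c>t))-g(a)\big]\,\mathrm{d}t,\qquad J=J_{[0,1]}.$$
The objective of LPM is $J(\pi_T)$. On measures carried by a fixed compact set, $J_I$ is weakly continuous, because $\sigma_n\to\sigma$ implies $\sigma_n(c>t)\to\sigma(c>t)$ for all but countably many $t$.

Suppose that $[0,1]$ is cut into consecutive intervals $I_1,\dots,I_n$, from left to right, and that $\pi=\sum_j\pi_j$ with $\pi_j$ of mass $|I_j|$. If all costs on $\supp\pi_i$ exceed all costs on $\supp\pi_j$ whenever $i<j$, then the integrands telescope, and
\begin{equation}\label{split}
J(\pi)=\sum_jJ_{I_j}(\pi_j).
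\end{equation}

We use the following facts from classical OT. For (i)--(iii), see \citet[Theorems 1.17, 1.32 and 2.9]{santambrogio}. The map in (iv) is the unique ray-monotone optimal map \citep{ap,fm}. It is needed only for the endpoint of Theorem \ref{renyi}.

\begin{proposition}[Classical Facts]\label{classical}
Let $P,Q\in\Dac$.
\begin{enumerate}
\item[(i)] If $k:\R^d\to\R$ is strictly convex, then $\int k(y-x)\,\mathrm{d}\pi$ has a unique minimizer in $\Gamma(P,Q)$, and it is induced by a map.
\item[(ii)] The plans induced by maps are dense in $\Gamma(P,Q)$.
\item[(iii)] Between any two compactly supported laws on $\R$, the comonotone coupling is the only minimizer of the quadratic cost.
\item[(iv)] There is a minimizer of $\int|x-y|\,\mathrm{d}\pi$ in $\Gamma(P,Q)$ that is induced by a map and that, among all minimizers, also minimizes $\int\phi(|x-y|)\,\mathrm{d}\pi$ for every continuous strictly convex $\phi:[0,\infty)\to[0,\infty)$.
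\end{enumerate}
\end{proposition}

\begin{lemma}[Relaxing LPM]\label{relax}
Let $g$ be a distortion and $P,Q\in\Dac$. Then $T_\#\underline P=\underline Q$ if and only if $T_\#P=Q$. Moreover, $T$ solves LPM if and only if $\pi_T$ minimizes $J$ on $\Gamma(P,Q)$.
\end{lemma}

The proof is in Appendix \ref{proofs}. We call a plan \emph{optimal} if it minimizes $J$. Optimal plans always exist, and the issue is whether one of them is induced by a map.

\section{Main Results}\label{main}

We prove existence in Section \ref{exist-sec} and nonexistence in Section \ref{nonexist-sec}. We combine them in Section \ref{char-sec} to answer Question 1, and turn to Question 2 in Section \ref{renyi-sec}.

\subsection{Existence of Optimal Maps}\label{exist-sec}

Call two points $(x,y)$, $(x',y')$ an \emph{improvable pair} if exchanging their targets lowers both the total and the larger cost:
\begin{align*}
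c(x,y')+c(x',y)&<c(x,y)+c(x',y'),\\
\max\{c(x,y'),c(x',y)\}&<\max\{c(x,y),c(x',y')\}.
\end{align*}

\begin{lemma}[Exchanging Targets]\label{swap}
Let $g$ be concave on $I=[a,a+\theta]$, and let $\sigma$ be a compactly supported measure of mass $\theta$ whose support contains an improvable pair. Then there are measures $\tilde\sigma$ with the marginals of $\sigma$, arbitrarily close to $\sigma$ in total variation, such that $J_I(\tilde\sigma)\leq J_I(\sigma)$ and $\int c\,\mathrm{d}\tilde\sigma<\int c\,\mathrm{d}\sigma$.
\end{lemma}

\begin{proof}
The two points have disjoint neighborhoods $N,N'$ such that every pair in $N\times N'$ is improvable. Let $\mu,\mu'$ be the normalized restrictions of $\sigma$ to them. For small $\tau>0$, put
$$\tilde\sigma=\sigma+\tau\iint\big(\delta_{(x,y')}+\delta_{(x',y)}-\delta_{(x,y)}-\delta_{(x',y')}\big)\,\mathrm{d}\mu(x,y)\,\mathrm{d}\mu'(x',y').$$
This is a nonnegative measure with the marginals of $\sigma$ and a smaller integral of $c$. Since
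$$(u-t)^++(v-t)^+=\max\{0,\ \max\{u,v\}-t,\ u+v-2t\},$$
we also have $\int(c-t)^+\mathrm{d}\tilde\sigma\leq\int(c-t)^+\mathrm{d}\sigma$ for all $t$. By concavity and continuity, $g(a+s)-g(a)=\int\min\{s,r\}\,\nu(\mathrm{d}r)$ for a nonnegative measure $\nu$ on $(0,\theta]$. It remains to integrate against $\nu$ the identity
$$\int_0^\infty\min\{\sigma(c>t),r\}\,\mathrm{d}t=\min_{t\geq0}\Big\{rt+\int(c-t)^+\mathrm{d}\sigma\Big\},$$
and the same identity for $\tilde\sigma$.
\end{proof}

\begin{lemma}[Sets Without Improvable Pairs Are Graphs]\label{graph}
Let $\Sigma\subset\R^d\times\R^d$ be compact and contain no improvable pair. Then, for Lebesgue-almost every $x$, there is at most one $y$ with $(x,y)\in\Sigma$.
\end{lemma}

\begin{proof}
For a closed ball $B$ with rational center and radius, let $E_B$ be the compact set of those $x$ for which $(x,y)\in\Sigma$ for some $y\in B$. Almost every $x$ is a Lebesgue density point of each $E_B$ that contains it. Fix such an $x$. Suppose that $(x,y_1),(x,y_2)\in\Sigma$, with $y_1\neq y_2$ and $|y_1-x|\leq|y_2-x|$.

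Let $n_i$ be the gradient of $|\cdot|^p$ at $y_i-x$. Then $|n_1|\leq|n_2|$, and $v=n_1-n_2\neq0$. We have
\begin{equation}\label{signs}
2n_2\cdot v=|n_1|^2-|n_2|^2-|v|^2<0,\qquad 2n_1\cdot v=|n_1|^2-|n_2|^2+|v|^2.
\end{equation}
Whenever $y_2\in B$, the set $E_B$ meets every open cone with vertex $x$ arbitrarily close to $x$. Hence there are $(x_k,y_k')\in\Sigma$ with $x_k=x+s_kv_k$, $s_k\downarrow0$, $v_k\to v$ and $y_k'\to y_2$. As $|\cdot|^p$ is continuously differentiable,
\begin{align*}
c(x_k,y'_k)-c(x,y'_k)&=-s_k(n_2\cdot v+o(1)),\\
c(x_k,y_1)-c(x,y_1)&=-s_k(n_1\cdot v+o(1)).
\end{align*}
Take $k$ large, and exchange the targets of $(x,y_1)$ and $(x_k,y_k')$. The total cost drops by $s_k(|v|^2+o(1))>0$. By \eqref{signs}, $c(x,y_k')<c(x_k,y_k')$. If $|n_1|<|n_2|$, then $c(x_k,y_1)<c(x_k,y_k')$ by continuity. If $|n_1|=|n_2|$, then $c(x_k,y_1)<c(x,y_1)$ by \eqref{signs}. So the larger cost drops too, and the pair is improvable, a contradiction.
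\end{proof}

\begin{theorem}[Existence]\label{exist}
Let $g$ be concave on $[b,1]$, and let $P,Q\in\Dac$. If $b=0$, or if $P$ and $Q$ are mutually singular, then LPM has a solution.
\end{theorem}

\begin{proof}
Let $I=[b,1]$. Let $\Gamma_b$ be the compact set of measures of mass $1-b$ whose marginals are dominated by $P$ and $Q$. If $\sigma\in\Gamma_b$, $\pi\in\Gamma(P,Q)$ and $\sigma\leq\pi$, then $\pi(c>t)\leq b+\sigma(c>t)$, so $J(\pi)\leq J_I(\sigma)$. Equality holds when $\sigma$ is a cheapest part of $\pi$ of mass $1-b$, since then $\sigma(c>t)=(\pi(c>t)-b)^+$. Consequently, every plan that dominates a minimizer of $J_I$ on $\Gamma_b$ is optimal.

Among those minimizers, choose $\sigma$ with the least value of $\int c\,\mathrm{d}\sigma$. By Lemmas \ref{swap} and \ref{graph}, $\sigma=(\mathrm{id},T)_\#(fP)$ for a map $T$ and a function $0\leq f\leq1$. If $b=0$, then $f=1$ and we are done.

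Now let $b>0$ and let $P,Q$ be mutually singular, so that $\sigma$ gives no mass to the diagonal. Suppose that $P(0<f<1)>0$, and let $F$ be the support of the unused mass $(1-f)P$. Then $P$-almost every point of $\{0<f<1\}$ is a Lebesgue density point of $F$. So there is $(x,y)\in\supp\sigma$ such that $x\neq y$ and $x$ is a density point of $F$. Some $x'\in F$ then satisfies $|x'-y|<|x-y|$. Take a small part of $\sigma$ near $(x,y)$, keep its targets, and replace its sources by an equal amount of unused mass near $x'$. The result lies in $\Gamma_b$, and every modified cost has decreased. This contradicts the choice of $\sigma$.

Hence $fP$ is the restriction of $P$ to a set $E$. By Proposition \ref{classical}(ii), we can define $T$ outside $E$ so that it pushes the rest of $P$ onto the rest of $Q$. Then $\pi_T\geq\sigma$ is optimal.
\end{proof}

\subsection{Nonexistence of Optimal Maps}\label{nonexist-sec}

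There are two obstructions. The first explains the role of mutual singularity in Theorem \ref{exist}.

\begin{proposition}[Overlapping Marginals]\label{overlap}
If $b>0$, then LPM has no solution for some $P,Q\in\Dac$.
\end{proposition}

\begin{proof}
Let $P$ be uniform on $[0,1]^d$, let $P'$ be its translate by $2e_1$, and let $Q=(1-b)P+bP'$. A plan that leaves mass $1-b$ in place has $J=0$. So a solution $T$ satisfies $P(c(x,T(x))>t)\leq b$ for all $t>0$. The set $E$ of its fixed points in $[0,1]^d$ then has $P(E)\geq1-b>0$. But $P(E)\leq P(T^{-1}(E))=Q(E)=(1-b)P(E)$, a contradiction.
\end{proof}

The second obstruction is present even for disjoint supports. As an illustration, take $d=1$, $p=2$ and $g(s)=\max\{s/2,(3s-1)/2\}$, which describes the credal set $\{\Pi:P/2\leq\Pi\leq3P/2\}$. Let $P$ be uniform on $[0,1]$, and $Q$ uniform on $[2,3]\cup[6,7]$. For $(X,Y)\sim\pi$ we have $J(\pi)=\E[W(Y-X)^2]$, where $W=3/2$ if $Y\leq3$ and $W=1/2$ otherwise. By the Cauchy--Schwarz inequality,
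$$J(\pi)\geq\frac{(\E[Y-X])^2}{\E[1/W]}=12,$$
with equality exactly when $Y-X=3/W$. The only optimal plan therefore splits each $x$ evenly between $x+2$ and $x+6$.

To reproduce this for a general $g$, we need two ranges of levels on which $g$ has different slopes in a robust sense. For $I=[a,a+\theta]$ with $\theta>0$, let $g_I$ be the greatest convex minorant of $g$ on $I$. For $u\in(0,1)$, let $w_I(u)$ be the right derivative of $g_I$ at $a+\theta u$.

\begin{lemma}[Two Ranges of Slopes]\label{slopes}
If $g$ is not concave on $[b,1]$, there are nondegenerate intervals $I=[a,a']$ and $I'=[e,e']$ in $[0,1]$, with $a'\leq e$, such that
$$0<\inf w_I\leq\sup w_I<\inf w_{I'}\leq\sup w_{I'}<\infty.$$
\end{lemma}

\begin{proof}
Suppose that $a$ minimizes $g(s)-ms$ on $[a,a']$, and that $a'$ minimizes $g(s)-Ms$ there. Then $g_{[a,a']}$ has supporting lines of slope $m$ at $a$ and of slope $M$ at $a'$, so $m\leq w_{[a,a']}\leq M$. We apply this twice.

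Write $\slope(s,t)=(g(t)-g(s))/(t-s)$. By assumption and continuity, there are $b<s_1<s_2<s_3\leq1$ and numbers $M,m'$ with
$$\slope(s_1,s_2)<M<m'<\slope(s_2,s_3).$$
Let $e$ minimize $g(s)-m's$ on $[s_2,s_3]$; then $e<s_3$. Pick $M'>\slope(e,s_3)$, and let $e'$ minimize $g(s)-M's$ on $[e,s_3]$; then $e'>e$. We obtain $m'\leq w_{I'}\leq M'$.

For $I$ we must avoid the flat parts of $g$. Let $s_0=\min\{s:g(s)=g(s_1)\}$, so that $\slope(s_0,s_2)<M$. As $\ell\uparrow g(s_1)>0$, the point $t=\max\{s:g(s)=\ell\}$ increases to $s_0$. Fix such a $t$ with $\slope(t,s_2)<M$, and let $a'$ minimize $g(s)-Ms$ on $[t,s_2]$. Then $a'>t$, and so $g(a')>g(t)$. Pick $0<m<\slope(t,a')$, and let $a$ minimize $g(s)-ms$ on $[t,a']$. Then $a<a'$ and $m\leq w_I\leq M$.
\end{proof}

The next lemma replaces the Cauchy--Schwarz inequality. From now on, $U$ is uniform on $(0,1)$.

\begin{lemma}[A Sharp Lower Bound]\label{calib}
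Let $I=[a,a+\theta]$, suppose that $w=w_I$ lies between two positive constants, and put $r=w^{-1/(p-1)}$. Let $\sigma$ be compactly supported with mass $\theta$, and let $R=|Y-X|$, where $(X,Y)\sim\sigma/\theta$. For every $\lambda>0$,
$$J_I(\sigma)\geq\theta\lambda^p\,\E[r(U)]+p\lambda^{p-1}\theta\,\big(\E[R]-\lambda\E[r(U)]\big),$$
with equality if and only if $R$ has the law of $\lambda r(U)$.
\end{lemma}

\begin{proof}
Let $S(t)=\Pr(R^p>t)$, and let $R^*$ be the nonincreasing rearrangement of $R$ on $(0,1)$. Since $g\geq g_I$ and $g(a)=g_I(a)$,
\begin{equation}\label{iron}
J_I(\sigma)\geq\int_0^\infty\big[g_I(a+\theta S(t))-g_I(a)\big]\,\mathrm{d}t=\theta\int_0^1w(u)R^*(u)^p\,\mathrm{d}u.
\end{equation}
As $wr^{p-1}=1$, strict convexity of the $p$-th power gives
$$w\,(R^*)^p\geq\lambda^pr+p\lambda^{p-1}(R^*-\lambda r),$$
with equality exactly where $R^*=\lambda r$. This proves the bound and the necessity of the condition.

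Conversely, let $R$ have the law of $\lambda r(U)$. Since $r$ is nonincreasing, $R^*=\lambda r$ almost everywhere, and we only need equality in \eqref{iron}. For $t>0$, $S(t)$ is the length of a strict sublevel set of the nondecreasing function $w$. So either $a+\theta S(t)$ is an endpoint of $I$, or $g_I$ is not affine in any neighborhood of it. A continuous function agrees with its greatest convex minorant at all such points.
\end{proof}

\begin{theorem}[Nonexistence]\label{nonexist}
Suppose that $g$ is not concave on $[b,1]$, and let $P$ be uniform on $[0,1]^d$. There is $Q\in\Dac$, with bounded density and support disjoint from $[0,1]^d$, for which LPM has no solution.
\end{theorem}

\begin{proof}
\emph{Step 1: the target.} Cut $[0,1]$ into consecutive intervals $I_1,\dots,I_5$, where $I_2$ and $I_4$ are the intervals of Lemma \ref{slopes}. Let $\theta_j=|I_j|$ and $\theta=\theta_2+\theta_4$. Odd indices with $\theta_j=0$ are ignored. Put $r_j=w_{I_j}^{-1/(p-1)}$ for $j=2,4$, and choose constants $r_1,r_3,r_5$ with
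$$r_1>\sup r_2\geq\inf r_2>r_3>\sup r_4\geq\inf r_4>r_5>0.$$
Let $Z$ be uniform on $[0,1]^{d-1}$ and independent of $U$; it is omitted when $d=1$. Let $Q=\sum_j\theta_jQ_j$, where $Q_j$ is the law of
$$\big(1-\theta U+\lambda r_j(U),\,Z\big)\quad(j=2,4),\qquad\qquad\big(-U-\lambda r_j,\,Z\big)\quad(j=1,3,5).$$
Each first coordinate decreases in $U$ at rate at least $\theta$, so $Q$ has a bounded density.

Let $K_j=\supp Q_j$. The distance between any point of $[0,1]^d$ and any point of $K_j$ is within $\sqrt{d+3}$ of the interval $[\lambda\inf r_j,\lambda\sup r_j]$. Fix $\lambda$ so large that these five ranges of distances are disjoint and exclude $0$. Then \eqref{split} holds for every $\pi\in\Gamma(P,Q)$, with $\pi_j$ the restriction of $\pi$ to $\R^d\times K_j$.

\emph{Step 2: a competitor.} Let $\pi$ be optimal. For $j=2,4$, let $\tilde\pi_j$ be $\theta_j$ times the law of
$$\Big(\big(1-\theta U,\,Z\big),\ \big(1-\theta U+\lambda r_j(U),\,Z\big)\Big).$$
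The first marginal of $\tilde\pi_2+\tilde\pi_4$ is the restriction of $P$ to the slab $\{x_1\geq1-\theta\}$.

Let $\mu$ be the image of $\pi_1+\pi_3+\pi_5$ under $(x,y)\mapsto x_1$, and let $F(s)=\mu([0,s])$. The measure $\mu$ has mass $1-\theta$ and is dominated by Lebesgue measure on $[0,1]$. Hence $0\leq F(s)\leq s$, and $F_\#\mu$ is Lebesgue measure on $[0,1-\theta]$. For odd $j$, let $\tilde\pi_j$ be the image of the product of $\pi_j$ and the law of $Z$ under
$$(x,y,z)\mapsto\big((F(x_1),z),\,(y_1,z)\big).$$
Each $\tilde\pi_j$ has second marginal $\theta_jQ_j$, and $\tilde\pi=\sum_j\tilde\pi_j$ belongs to $\Gamma(P,Q)$. For odd $j$ we have $y_1<0$, so $0<F(x_1)-y_1\leq|x-y|$. Therefore $J_{I_j}(\tilde\pi_j)\leq J_{I_j}(\pi_j)$ for odd $j$.

\emph{Step 3: first moments.} For $j=2,4$, let $(X^j,Y^j)\sim\pi_j/\theta_j$ and $R_j=|Y^j-X^j|$. Lemma \ref{calib} holds with equality for $\tilde\pi_j$. Using \eqref{split}, and then $R_j\geq Y^j_1-X^j_1$, we get
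\begin{align*}
0\geq J(\pi)-J(\tilde\pi)&\geq p\lambda^{p-1}\sum_{j=2,4}\theta_j\big(\E[R_j]-\lambda\E[r_j(U)]\big)\\
&\geq p\lambda^{p-1}\sum_{j=2,4}\theta_j\big(1-\theta/2-\E[X_1^j]\big)\geq0.
\end{align*}
For the last inequality, note that $\sum_{j=2,4}\theta_j\,\mathrm{law}(X_1^j)$ has mass $\theta$ and is dominated by Lebesgue measure on $[0,1]$. Its first moment is thus at most $\theta(1-\theta/2)$, with equality only for Lebesgue measure on $[1-\theta,1]$.

All the inequalities are therefore equalities. For $j=2,4$, this gives
\begin{equation}\label{rigid}
R_j\sim\lambda r_j(U),\qquad Y^j-X^j=R_je_1,\qquad \sum_{i=2,4}\theta_i\,\E[(X_1^i)^2]=\theta\,\E[(1-\theta U)^2].
\end{equation}

\emph{Step 4: second moments.} The comonotone coupling of the laws of $Y_1^j$ and $R_j$ is the law of $(1-\theta U+\lambda r_j(U),\lambda r_j(U))$. By Proposition \ref{classical}(iii),
$$\E[(X_1^j)^2]=\E[(Y_1^j-R_j)^2]\geq\E[(1-\theta U)^2],\qquad j=2,4.$$
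The last identity in \eqref{rigid} forces equality for both $j$, so $(Y_1^j,R_j)$ has that comonotone law. Since $1-\theta u+\lambda r_j(u)$ is strictly decreasing in $u$, the variable $R_j$ is a function of $Y_1^j$. Thus $X^j=Y^j-R_je_1$ is the same function of $Y^j$ under $\pi_j$ as under $\tilde\pi_j$, and $\pi_j=\tilde\pi_j$.

In particular, the first marginals of $\pi_2$ and $\pi_4$ are positive multiples of each other. If $\pi$ were induced by a map $T$, they would be carried by the disjoint sets $T^{-1}(K_2)$ and $T^{-1}(K_4)$. So no optimal plan is induced by a map, and Lemma \ref{relax} concludes the proof.
\end{proof}

\subsection{Characterization of $\epsilon$-Contaminated Credal Sets}\label{char-sec}

We can now answer Question 1.

\begin{theorem}[Distortions for Which Brenier's Theorem Holds]\label{main-thm}
Let $d\geq1$, $p>1$, and let $g$ be a distortion with threshold $b$.
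\begin{enumerate}
\item[(a)] LPM has a solution for all $P,Q\in\Dac$ if and only if $g$ is concave.
\item[(b)] LPM has a solution for all mutually singular $P,Q\in\Dac$ if and only if $g$ is concave on $[b,1]$.
\item[(c)] If $d\geq2$, LPM has exactly one solution for all $P,Q\in\Dac$ if and only if $g(s)=(1-\epsilon)s$ for some $\epsilon\in[0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from Theorems \ref{exist} and \ref{nonexist}. A distortion is concave exactly when $b=0$ and it is concave on $[b,1]$. So (a) follows from the same theorems and Proposition \ref{overlap}. If $g$ is linear, LPM is the classical problem \citep{caprio}, and Proposition \ref{classical}(i) gives a unique solution. In view of (a), it remains to find two solutions when $d\geq2$ and $g$ is concave but not linear.

\emph{Case 1: $g$ is constant on $[1-\alpha,1]$ for some $\alpha\in(0,1)$.} Let $P$ be uniform on $[0,1]^d$, and let $Q=\alpha P+(1-\alpha)P'$, where $P'$ is a distant translate of $P$. By \eqref{split}, the part of a plan that ends in $[0,1]^d$ contributes nothing to $J$. Compose a solution with the map that reflects $[0,1]^d$ through its center and fixes all other points. This gives a second solution.

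\emph{Case 2: $g$ is strictly increasing.} The intervals $(1-2\alpha,1-\alpha)$ with $0<\alpha<1/2$ cover $(0,1)$. Fix $\alpha$ such that $g$ is not affine on the corresponding interval. For $h\in[0,\sqrt3)$, consider first the atomic marginals
$$\alpha\delta_0+(1-\alpha)\delta_{he_2-e_1}\qquad\text{and}\qquad\alpha\delta_0+(1-\alpha)\delta_{he_2+e_1}.$$
A plan between them is determined by the mass $u\in[0,\alpha]$ that stays at the origin. With $D_h=(1+h^2)^{p/2}\in[1,2^p)$, its value of $J$ is
$$\Phi_h(u)=D_h\,g(1-u)+(2^p-D_h)\,g(1-2\alpha+u).$$
This function is concave and not affine, so it is minimized only at endpoints. Moreover,
$$\Phi_h(0)-\Phi_h(\alpha)=D_hA-(2^p-D_h)B,$$
where $A=g(1)-g(1-\alpha)$ and $B=g(1-\alpha)-g(1-2\alpha)$ satisfy $0<A\leq B$. The difference is negative at $h=0$, and positive at some $h_1<\sqrt3$.

Now replace each atom by the uniform law on a ball of radius $\delta<1/4$ around it, obtaining $P_h,Q_h\in\Dac$. Let $u(\pi)$ be the mass that a plan keeps within the ball at the origin. Every value in $[0,\alpha]$ occurs, and $|J(\pi)-\Phi_h(u(\pi))|\leq C\delta$ with $C$ depending only on $p$. Hence, for small $\delta$, no optimal plan for any $h\in[0,h_1]$ has $u=\alpha/2$. Also, optimal plans have $u<\alpha/2$ when $h=0$, and $u>\alpha/2$ when $h=h_1$.

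Translating the balls identifies all the sets $\Gamma(P_h,Q_h)$ with one compact set, on which $u$ is continuous and $J$ is jointly continuous in $h$ and the plan. So the values of $h$ that admit an optimal plan with $u\leq\alpha/2$ form a closed set, and likewise for $u\geq\alpha/2$. These two nonempty sets cover $[0,h_1]$, so they have a common point $h$.

For this $h$, the optimal plans with $u<\alpha/2$ and those with $u>\alpha/2$ form two nonempty compact sets. In each, choose a plan that minimizes $\int c\,\mathrm{d}\pi$. Its support has no improvable pair, because the small perturbations of Lemma \ref{swap} would stay in the same set. By Lemma \ref{graph}, both plans are induced by maps, and these are distinct solutions.
\end{proof}

\begin{corollary}[The Case of Lower Probabilities]\label{lower-cor}
Let $d\geq1$, $p>1$, and let $g$ be a lower distortion. Then LPM has a solution for all $P,Q\in\Dac$ if and only if $g(s)=(1-\epsilon)s$ for some $\epsilon\in[0,1)$.

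If $g$ is convex, then LPM has a solution for all mutually singular $P,Q\in\Dac$ if and only if $g$ is a multiple of $(s-b)^+$.
\end{corollary}

\begin{proof}
A concave distortion is subadditive. If it is also superadditive, then it is additive and continuous, hence linear. A convex function is concave on $[b,1]$ exactly when it is affine there. Apply Theorem \ref{main-thm}(a) and (b).
\end{proof}

\begin{remark}[On the Standard Neighborhood Models]
The multiples of $(s-b)^+$ are the vertical barrier models of \citet{cpv}. Thus the total variation and pari-mutuel models admit optimal maps between mutually singular densities, but not between all densities. The constant odds ratio model fails even for disjoint supports, however small $\delta$ is. In contrast, if $g$ is convex and $g(1)=1$, the conjugate distortion $1-g(1-s)$ is concave. Monge's problem for the corresponding \emph{upper} probabilities is then solvable for all $P,Q\in\Dac$.
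\end{remark}

\subsection{Lower Expectation Monge's (LEM) Problem}\label{renyi-sec}

For a probability $\Pi$ on $\R^d$, let $W_\Pi$ be the density with respect to $P$ of its $P$-absolutely continuous part. For $q\in(1,\infty)$ and $\eta>0$, the R\'enyi ball $\{\Pi:D_q(P\|\Pi)\leq\eta\}$ is
$$\mathcal R_{q,\eta}(P)=\Big\{\Pi:\int W_\Pi^{1-q}\,\mathrm{d}P\leq e^{(q-1)\eta}\Big\}.$$
For $q=\infty$ the condition becomes $W_\Pi\geq e^{-\eta}$. This describes the countably additive members of the $\epsilon$-contamination with $1-\epsilon=e^{-\eta}$.

\begin{definition}[Lower Expectation Monge's Problem, LEM]
Among the maps $T$ with $T_\#P=Q$, minimize $\inf_{\Pi\in\mathcal R_{q,\eta}(P)}\int c(x,T(x))\,\Pi(\mathrm{d}x)$.
\end{definition}

\begin{theorem}[A Sharp Threshold for R\'enyi Balls]\label{renyi}
Let $d\geq1$, $p,q\in(1,\infty)$ and $\eta>0$. Then LEM has a solution for all $P,Q\in\Dac$ if and only if $q\geq p/(p-1)$.
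\end{theorem}

\begin{proof}
For a plan $\pi$, let
$$L(\pi)=\inf\Big\{\int Wc\,\mathrm{d}\pi:\ W>0,\ \int W\,\mathrm{d}\pi\leq1,\ \int W^{1-q}\,\mathrm{d}\pi\leq e^{(q-1)\eta}\Big\}.$$
The objective of LEM is at least $L(\pi_T)$. It equals $L(\pi_T)$ if $T$ has a fixed point, since the singular part of $\Pi$ can be put there. A fixed point can be created by changing $T$ at a single point. So LEM is solvable exactly when $L$ attains its infimum over the plans induced by maps.

Put $\beta=1-1/q$, so that the condition of the theorem reads $p\beta\geq1$. For $a\geq0$, let
$$H_a(\pi)=\int(c+a)^\beta\,\mathrm{d}\pi,\qquad N_a(\pi)=H_a(\pi)^{1/(q-1)}\int(c+a)^{-1/q}\,\mathrm{d}\pi.$$
H\"older's inequality gives $H_a(\pi)\leq(\int W(c+a)\,\mathrm{d}\pi)^\beta(\int W^{1-q}\,\mathrm{d}\pi)^{1/q}$. Hence
\begin{equation}\label{holder}
L(\pi)\geq e^{-\eta}H_a(\pi)^{1/\beta}-a.
\end{equation}
Consider the weight $W_a=e^{-\eta}H_a(\pi)^{1/(q-1)}(c+a)^{-1/q}$. It meets the last constraint with equality, and its integral is $e^{-\eta}N_a(\pi)$. Substituting it shows that \eqref{holder} is an equality in two cases: when $a>0$ and $N_a(\pi)=e^\eta$, and when $a=0$, $H_0(\pi)>0$ and $N_0(\pi)\leq e^\eta$.

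\emph{Existence for $p\beta\geq1$.} We may assume $P\neq Q$. For $a>0$, the function $(|z|^p+a)^\beta$ is strictly convex. So $H_a$ has a unique minimizer $\pi_a\in\Gamma(P,Q)$, which is induced by a map. By uniqueness, $\pi_a$ depends continuously on $a$. Hence so does $N_a(\pi_a)$, which tends to $1$ as $a\to\infty$. If $N_a(\pi_a)=e^\eta$ for some $a$, then $\pi_a$ minimizes $L$ by \eqref{holder}.

Otherwise $N_a(\pi_a)<e^\eta$ for all $a>0$. Let $\pi_0$ be a limit point of $\pi_a$ as $a\downarrow0$. It minimizes $H_0$, and $H_0(\pi_0)>0$. Use $(c+a')^{-1/q}\leq(c+a)^{-1/q}$ for $a\leq a'$, and let first $a$ and then $a'$ tend to $0$. This gives $N_0(\pi_0)\leq e^\eta$, so $\pi_0$ minimizes $L$.

If $p\beta>1$, then $\pi_0$ is induced by a map, by Proposition \ref{classical}(i). If $p\beta=1$, let $\pi_T$ be the minimizer of $H_0$ given by Proposition \ref{classical}(iv). Taking $\phi(r)=(r+\delta)^{-p/q}$ and letting $\delta\downarrow0$ gives $N_0(\pi_T)\leq N_0(\pi_0)$. So $\pi_T$ minimizes $L$ too.

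\emph{Nonexistence for $p\beta<1$.} Let $h(r)=(r^p+1)^\beta$. On $(0,\infty)$, the derivative $h'$ is positive and tends to $0$ at both ends, and $h''$ has the sign of $p-1-(1-p\beta)r^p$. For small $\tau>0$, the equation $h'(r)=\tau$ therefore has two roots $r_1<r_2$, at which $h''\neq0$. As $\tau\downarrow0$, we have $r_1\to0$ and $r_2\to\infty$. Fix $\tau$ so small that $N_1>e^\eta$ for a plan that moves half of its mass by $r_1$ and half by $r_2$.

Let $k(z)=h(|z|)$ and $z_i=r_ie_1$. Then $\nabla k(z_i)=\tau e_1$, and $\nabla^2k(z_i)$ is invertible. So $\nabla k$ has smooth local inverses $\zeta_i$ with $\zeta_i(\tau e_1)=z_i$. Choose $\Lambda>\max_i\|\nabla^2k(z_i)\|$. On a small closed ball $B$ centered at the origin, define
$$T_i(x)=x+\zeta_i(\tau e_1+\Lambda x),\qquad i=1,2.$$
The derivative of $T_i$ at $0$ is $\nabla^2k(z_i)^{-1}(\nabla^2k(z_i)+\Lambda\,\mathrm{Id})$, which is invertible. If $B$ is small enough, $T_1$ and $T_2$ are diffeomorphisms onto disjoint images, and for $y\in T_i(B)$ the function
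$$x\mapsto k(y-x)+\tau x_1+\Lambda|x|^2/2$$
is strictly convex on $B$. Its gradient vanishes at $T_i^{-1}(y)$, which is thus its only minimizer.

Let $P$ be uniform on $B$, and let $\pi^\theta=(1-\theta)\pi_{T_1}+\theta\pi_{T_2}$. Its second marginal $Q^\theta$ belongs to $\Dac$. Adding a function of $x$ to the cost does not change the minimizing plans, so $\pi^\theta$ is the only minimizer of $H_1$ in $\Gamma(P,Q^\theta)$. For small $B$ we have $N_1(\pi^0)<e^\eta<N_1(\pi^{1/2})$, since $N_1=1$ when the cost is constant. Choose $\theta\in(0,1/2)$ with $N_1(\pi^\theta)=e^\eta$. By \eqref{holder}, $\pi^\theta$ is the only minimizer of $L$, and it is not induced by a map.

Finally, mix the continuous optimal weight $W_1$ of $\pi^\theta$ with a small proportion of a constant in $(e^{-\eta},1)$. By convexity, the mixture satisfies both integral constraints strictly, so it remains feasible for nearby plans. Hence $L$ is upper semicontinuous at $\pi^\theta$. By Proposition \ref{classical}(ii), the infimum over maps equals $L(\pi^\theta)$, and it is not attained.
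\end{proof}

For the quadratic cost, the threshold is $q=2$, which corresponds to a $\chi^2$ ball. The only order $q>1$ that works for every $p>1$ is $q=\infty$, that is, the $\epsilon$-contamination.

\section{Conclusion}\label{concl}

Among the nonvacuous lower probability models that commute with pushforwards, only $\epsilon$-contaminations have optimal maps between all compactly supported densities. For every other model, some pair of densities forces all optimal plans to split mass. Lower expectations leave more room, as the R\'enyi balls of high order show.

We have not treated the cost $|x-y|$, for which both Lemma \ref{graph} and Lemma \ref{calib} would need a replacement. We also leave open the classification of all law-invariant credal sets whose lower expectations admit optimal maps.

\appendix
\section{On The Normalization Of $\underline P$}\label{normalization}

Let $g(1)<1$ and $P,Q\in\Dac$. The normalized version of $\underline P$ is $\underline P'$, with $\underline P'(\R^d)=1$ and $\underline P'=\underline P$ on all other sets. If $T$ misses a point $y$, then $T_\#\underline P'(\R^d\setminus\{y\})=1>\underline Q'(\R^d\setminus\{y\})$. By Lemma \ref{relax}, $T_\#\underline P'=\underline Q'$ therefore holds exactly when $T$ is onto and $T_\#P=Q$. The objective becomes
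$$J(\pi_T)+(1-g(1))\inf_{x\in\R^d}c(x,T(x)).$$
An uncountable Borel null set is Borel isomorphic to $\R^d$. So any map can be changed on a null set to become onto and to have a fixed point. Hence the two versions of LPM have the same solutions up to null sets, and Theorem \ref{main-thm} and Corollary \ref{lower-cor} hold for $\underline P'$ as well.

Lemma \ref{equivariant} also allows one to add a jump $\gamma>0$ to a lower distortion at $s=1$. The constraint is still $T_\#P=Q$, and the objective becomes $J(\pi_T)+\gamma\min_{\supp\pi_T}c$, which is upper semicontinuous in the plan. Mix an optimal plan with a small multiple of $P\otimes Q$, and approximate the mixture by maps. This shows that the infimum is
$$\min_{\Gamma(P,Q)}J+\gamma\min_{\supp P\times\supp Q}c.$$
A solution must therefore minimize both terms. If $g$ is not linear, Corollary \ref{lower-cor} gives marginals for which no map minimizes the first. If $g$ is linear, take the uniform laws on $[0,1]^d$ and on its translate by $2e_1$. Only the translation minimizes the first term, and it does not minimize the second. So such a jump yields no further model with an existence theorem.

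\section{Proofs of Lemmas \ref{equivariant} and \ref{relax}}\label{proofs}

\begin{proof}[Proof of Lemma \ref{equivariant}]
Let $g(s)$ be the value at $\{e_1\}$ of the set function attached to $(1-s)\delta_0+s\delta_{e_1}$. The map $T=e_1\mathbf 1_A$ shows that $\underline P(A)=g(P(A))$.

Lower envelopes vanish at $\emptyset$, and are monotone and superadditive. As $P$ is atomless, $g$ inherits these properties on $[0,1)$. For continuity, let $P(A)=s<1$, and split the complement of $A$ into $n\geq2$ sets of equal $P$-probability. Every finitely additive probability gives mass at most $1/n$ to one of them. Taking infima gives $g(s+(1-s)/n)\leq g(s)+1/n$. So $g$ is uniformly continuous on compact subintervals of $[0,1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{relax}]
Let $\mu=T_\#P$, so that $T_\#\underline P=g\circ\mu$. We must show that $g\circ\mu=g\circ Q$ implies $\mu=Q$. Only countably many level sets of $g$ contain more than one point. So there is $s\in(0,1)$ with $g^{-1}(g(s))=\{s\}$, and $Q(B)=s$ implies $\mu(B)=s$. The rest is a case of a uniqueness theorem of \citet{marinacci}, which we prove for completeness.

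Let $1/n\leq\min\{s,1-s\}$, and partition $\R^d$ into sets $B_1,\dots,B_n$ of $Q$-probability $1/n$. For $i\neq j$, choose $C$ disjoint from $B_i\cup B_j$ with $Q(C)=s-1/n$. Then $\mu(B_i\cup C)=s=\mu(B_j\cup C)$. Hence $\mu(B_i)=1/n$ for all $i$. Any set $B$ contains $\lfloor nQ(B)\rfloor$ cells of some such partition. Letting $n\to\infty$ gives $\mu\geq Q$, and so $\mu=Q$.

The second claim follows from the continuity of $J$ and Proposition \ref{classical}(ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ambrosio and Pratelli(2003)]{ap}
L.~Ambrosio and A.~Pratelli. Existence and stability results in the $L^1$ theory of optimal transportation. In \emph{Optimal Transportation and Applications}, Lecture Notes in Mathematics 1813, pages 123--160. Springer, 2003.

\bibitem[Brenier(1991)]{brenier}
Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Communications on Pure and Applied Mathematics}, 44:375--417, 1991.

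\bibitem[Caffarelli and McCann(2010)]{cm}
L.~A. Caffarelli and R.~J. McCann. Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems. \emph{Annals of Mathematics}, 171:673--730, 2010.

\bibitem[Caprio(2025)]{caprio}
M.~Caprio. Optimal transport for $\epsilon$-contaminated credal sets. In \emph{Proceedings of ISIPTA 2025}, PMLR 290:33--46, 2025. arXiv:2410.03267.

\bibitem[Champion and De~Pascale(2014)]{cd}
T.~Champion and L.~De~Pascale. On the twist condition and $c$-monotone transport plans. \emph{Discrete and Continuous Dynamical Systems}, 34:1339--1353, 2014.

\bibitem[Champion et~al.(2008)]{cdj}
T.~Champion, L.~De~Pascale, and P.~Juutinen. The $\infty$-Wasserstein distance: local solutions and existence of optimal transport maps. \emph{SIAM Journal on Mathematical Analysis}, 40:1--20, 2008.

\bibitem[Corsato et~al.(2019)]{cpv}
C.~Corsato, R.~Pelessoni, and P.~Vicig. Nearly-linear uncertainty measures. \emph{International Journal of Approximate Reasoning}, 114:1--28, 2019.

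\bibitem[Ennaji et~al.(2022)]{ennaji}
H.~Ennaji, Q.~M\'erigot, L.~Nenna, and B.~Pass. Robust risk management via multi-marginal optimal transport. arXiv:2211.07694, 2022.

\bibitem[Feldman and McCann(2002)]{fm}
M.~Feldman and R.~J. McCann. Uniqueness and transport density in Monge's mass transportation problem. \emph{Calculus of Variations and Partial Differential Equations}, 15:81--113, 2002.

\bibitem[Figalli(2010)]{figalli}
A.~Figalli. The optimal partial transport problem. \emph{Archive for Rational Mechanics and Analysis}, 195:533--560, 2010.

\bibitem[Gal and Niculescu(2019)]{gal}
S.~G. Gal and C.~P. Niculescu. Kantorovich's mass transport problem for capacities. arXiv:1907.03749, 2019.

\bibitem[Gangbo and McCann(1996)]{gm96}
W.~Gangbo and R.~J. McCann. The geometry of optimal transportation. \emph{Acta Mathematica}, 177:113--161, 1996.

\bibitem[Gangbo and McCann(2000)]{gm00}
W.~Gangbo and R.~J. McCann. Shape recognition via Wasserstein distance. \emph{Quarterly of Applied Mathematics}, 58:705--737, 2000.

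\bibitem[Ghossoub et~al.(2022)]{gsz}
M.~Ghossoub, D.~Saunders, and K.~S. Zhang. Bounds on Choquet risk measures in finite product spaces with ambiguous marginals. arXiv:2212.01533, 2022.

\bibitem[Lin et~al.(2026)]{lsw}
L.~Lin, L.~Sun, and R.~Wang. Optimal transport and risk measurement for order statistics. arXiv:2611.39372, 2026.

\bibitem[Liu et~al.(2023)]{liu}
H.~Liu, B.~Wang, R.~Wang, and S.~C. Zhuang. Distorted optimal transport. arXiv:2308.11238, 2023.

\bibitem[Marinacci(2000)]{marinacci}
M.~Marinacci. A uniqueness theorem for convex-ranged probabilities. \emph{Decisions in Economics and Finance}, 23:121--132, 2000.

\bibitem[Myerson(1981)]{myerson}
R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6:58--73, 1981.

\bibitem[Santambrogio(2015)]{santambrogio}
F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem[Walley(1991)]{walley}
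P.~Walley. \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.

\bibitem[Wang and Zhang(2026)]{wz}
R.~Wang and Z.~Zhang. Diamond transports in quadratic-form and distorted optimal transport. arXiv:2607.22589, 2026.

\bibitem[Wasserman and Kadane(1992)]{wk}
L.~Wasserman and J.~B. Kadane. Symmetric upper probabilities. \emph{The Annals of Statistics}, 20:1720--1736, 1992.

\end{thebibliography}
\end{document}
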